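# A Short Proof of Strong Convergence for a Modified Gradient-Projection Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Let f be a convex function with L-Lipschitz gradient on a real Hilbert space, having a minimizer on a closed convex set C. The theorem of Enyi and Soh states that their anchored gradient-projection algorithm converges in norm to the minimizer nearest the anchor. It assumes that the anchor weights in [0,1] tend to zero and have divergent sum, that the relaxation parameters stay in a compact subinterval of (0,1), and that the step sizes eventually stay in a compact subinterval of (0,2/L). We give a short, self-contained proof of the full theorem from two elementary inequalities. It needs no averaged mappings, boundedness step, weak convergence, demiclosedness principle or Maingé-type index argument.**

***Index Terms***— **Constrained convex minimization, Gradient projection, Halpern iteration, Penalty function, Strong convergence.**

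## I. INTRODUCTION

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex.

*Definition 1.1* For a nonempty closed convex set $E\subset H$, the *metric projection* $P_Ez$ is the point of $E$ nearest to $z$. For every $y\in E$ it satisfies

$$\langle z-P_Ez,\;y-P_Ez\rangle\le 0, \tag{1}$$

or, equivalently,

$$\|y-P_Ez\|^2\le\|y-z\|^2-\|z-P_Ez\|^2. \tag{2}$$

*Definition 1.2* A convex function $f$ is *$L$-smooth*, where $L>0$, if it is differentiable and $\|\nabla f(x)-\nabla f(z)\|\le L\|x-z\|$ for all $x,z$ in its domain.

For such a function we consider the problem

$$\text{minimize }\{f(x):x\in C\}. \tag{3}$$

Its solution set $S$ is closed and convex, and we call (3) *consistent* if $S\ne\emptyset$. The gradient-projection method

$$x_{n+1}=P_C\big(x_n-\lambda_n\nabla f(x_n)\big) \tag{4}$$

can fail to converge in norm; see Xu [12], who also gave strongly convergent modifications. One remedy, going back to Halpern [6], is to pull each iterate slightly towards a fixed anchor $u$. Enyi and Soh [5] proposed the scheme

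$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_n\nabla f(x_n)\big)+\alpha_n(u-x_n). \tag{5}$$

Their main theorem, restated as Theorem 3.1 below, says that $x_n\to P_Su$ under conditions (C1)–(C4) listed there.

The argument in [5] first writes the gradient step as an averaged mapping and bounds the iterates. It then splits into two cases, following Maingé [8], according to whether the distance to a solution is monotone. In each case it shows that a residual tends to zero and locates weak cluster points by demiclosedness. It also uses a sequence lemma of Xu [11]. Kanzow and Shehu [7] use Maingé's argument for a related iteration. Recently, Barros et al. [2] treated Halpern iterations in $\mathbb R^n$ with another lemma on real sequences, again based on subsequences.

The closest proof we know is that of May [9], which builds on Cominetti, Peypouquet and Sorin [4]. It concerns a different scheme, with a Tikhonov term inside the projection, and compares the iterates with minimizers of a penalized objective. It assumes decreasing regularization weights. It uses these to prove that the squared steps are summable, and then applies weak compactness and Xu's lemma.

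We also use a penalized objective, but we let it arise from a single step of (5). The gradient step lowers the squared distance to $P_Su$ by a fixed multiple of the objective gap (Lemma 2.1). The cost of anchoring is only of order $\alpha_n$, so relative to that cost the gap is a penalty with weight tending to infinity. Lemma 2.2 then gives, for each $\varepsilon>0$ and *every* large $n$,

$$\|x_{n+1}-P_Su\|^2\le(1-\alpha_n)\|x_n-P_Su\|^2+2\varepsilon\alpha_n,$$

and the theorem follows by iteration.

The ingredients are classical. Inequality (11) below is a form of the Baillon–Haddad theorem [1]. We prove it by adding Taylor inequalities at shifted points, as is done in [10], where subdivision is also used to handle restricted domains. The nested projections in Lemma 2.2 are familiar from shrinking projection methods. We also recall, from work on proximal and split feasibility algorithms, the device of weighing a descent term against $\alpha_n$ inside the recursion, and we do not claim it. Our contribution is the combination, which removes the need for any preliminary information about the iterates.

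## II. PRELIMINARIES

Let $f:H\to\mathbb R$ be convex and $L$-smooth, and let (3) be consistent. Functions defined only on a convex subset of $H$ are treated in Proposition 3.3. We write

$$F(y)=f(y)-\min_C f,$$

so that $F\ge0$ on $C$. Expanding the squares gives

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{6}$$

Integrating $\nabla f$ along a segment gives the usual bounds

$$0\le f(w)-f(x)-\langle\nabla f(x),w-x\rangle\le\tfrac L2\|w-x\|^2. \tag{7}$$

The upper bound at $w$, together with the lower bound at $z$, yields

$$f(w)-f(z)\le\langle\nabla f(x),w-z\rangle+\tfrac L2\|w-x\|^2\qquad(x,w,z\in H). \tag{8}$$

*Lemma 2.1* *Let $p\in S$, $x\in H$, $0<\lambda<2/L$ and $y=P_C(x-\lambda\nabla f(x))$. Then*

$$\|y-p\|^2\le\|x-p\|^2-\lambda(2-\lambda L)F(y). \tag{9}$$

*Proof.* Put $g=\nabla f(x)$ and $r=\|x-y\|$. Applying (8) to $(x,y,p)$ gives

$$\langle g,p-y\rangle\le\tfrac L2r^2-F(y). \tag{10}$$

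Next let $v=(y-x)/2$. Apply (8) to $(x,\,x+v,\,p-v)$ and to $(p,\,p-v,\,x+v)$, and add. The values of $f$ cancel, leaving

$$\langle g,p-y\rangle\le\langle\nabla f(p),p-y\rangle+L\|v\|^2.$$

Since $p$ minimizes $f$ on $C$ and $y\in C$, we have $\langle\nabla f(p),p-y\rangle\le0$. Hence

$$\langle g,p-y\rangle\le\tfrac L4r^2. \tag{11}$$

Let $s=\lambda L/2\in(0,1)$. Average (10) and (11) with weights $1-s$ and $s$, and multiply by $2\lambda$. Together with (1), this gives

$$\begin{aligned}
r^2+\|y-p\|^2-\|x-p\|^2&=2\langle x-y,p-y\rangle\\
&\le2\lambda\langle g,p-y\rangle\\
&\le s(2-s)r^2-\lambda(2-\lambda L)F(y).
\end{aligned}$$

As $s(2-s)\le1$, (9) follows. ∎

*Lemma 2.2* *Let $u\in H$ and $d=\|u-P_Su\|$. For every $\varepsilon>0$ there is $K\ge0$ such that*

$$\|u-y\|^2+KF(y)\ge d^2-\varepsilon\qquad\text{for all }y\in C. \tag{12}$$

*Proof.* The closed convex sets $C_k=\{y\in C:F(y)\le1/k\}$ decrease and have intersection $S$. Put $q_k=P_{C_k}u$ and $d_k=\|u-q_k\|\le d$. By (2),

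$$\|q_j-q_k\|^2\le d_j^2-d_k^2\qquad(j\ge k).$$

Thus $\{d_k\}$ is nondecreasing and convergent, and $\{q_k\}$ is Cauchy. The limit of $\{q_k\}$ lies in every $C_k$, hence in $S$, so $d_k\to d$.

Fix $k$ with $d_k^2\ge d^2-\varepsilon$ and take $K=kd^2$. If $y\in C_k$, the first term in (12) is at least $d_k^2$. If $y\in C\setminus C_k$, the second is at least $d^2$. ∎

## III. MAIN RESULTS

We now prove [5, Theorem 3.1]. We allow $u$ and $x_1$ to lie outside $C$. The range $\lambda_n\in(0,L/2)$ printed in [5] appears to be a misprint for $(0,2/L)$. Our statement imposes neither range beyond (C3), so it covers both readings.

*Theorem 3.1* *Let $f:H\to\mathbb R$ be convex and $L$-smooth, and let (3) be consistent. Given $u,x_1\in H$, define $\{x_n\}$ by (5), where $\alpha_n\in[0,1]$, $\lambda_n>0$ and*

*(C1)* $\lim_{n\to\infty}\alpha_n=0$,

*(C2)* $\sum_{n=1}^\infty\alpha_n=\infty$,

*(C3)* $0<\liminf\lambda_n\le\limsup\lambda_n<2/L$,

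*(C4)* $\beta_n\in[a,b]\subset(0,1)$ *for all $n$.*

*Then $\{x_n\}$ converges strongly to $P_Su$.*

*Proof.* Put $p=P_Su$, $d=\|u-p\|$, and

$$y_n=P_C\big(x_n-\lambda_n\nabla f(x_n)\big),\qquad c_n=\lambda_n(2-\lambda_nL),\qquad\rho_n=\frac{\beta_n}{\alpha_n+\beta_n}.$$

Fix $\varepsilon>0$ and take $K$ from Lemma 2.2. By (C1), (C3) and (C4), we have $\alpha_n\to0$, $\rho_n\to1$ and $\liminf\beta_nc_n>0$. Hence there is $N$ such that, for $n\ge N$,

$$\lambda_n<\tfrac2L,\qquad\alpha_n+\beta_n\le1,\qquad\beta_nc_n\ge K\alpha_n,\qquad(1-\rho_n)d^2\le\varepsilon. \tag{13}$$

For these $n$, (5) is the convex combination

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+(\alpha_n+\beta_n)\big[\rho_ny_n+(1-\rho_n)u\big].$$

Use the convexity of $\|\cdot-p\|^2$ for the outer combination and (6) for the inner one. Then apply Lemma 2.1, the bound $\beta_nc_n\ge\alpha_n\rho_nK$, and Lemma 2.2, in that order:

$$\begin{aligned}
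\|x_{n+1}-p\|^2
&\le(1-\alpha_n-\beta_n)\|x_n-p\|^2+\beta_n\|y_n-p\|^2+\alpha_nd^2-\alpha_n\rho_n\|u-y_n\|^2\\
&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nd^2-\alpha_n\rho_n\|u-y_n\|^2-\beta_nc_nF(y_n)\\
&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_nd^2-\alpha_n\rho_n\big[\|u-y_n\|^2+KF(y_n)\big]\\
&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big[(1-\rho_n)d^2+\rho_n\varepsilon\big]\\
&\le(1-\alpha_n)\|x_n-p\|^2+2\varepsilon\alpha_n.
\end{aligned}$$

Subtracting $2\varepsilon$ and iterating, we get

$$\|x_{n+1}-p\|^2-2\varepsilon\le\big(\|x_N-p\|^2-2\varepsilon\big)\prod_{j=N}^n(1-\alpha_j).$$

The product tends to $0$ by (C2). Thus $\limsup\|x_n-p\|^2\le2\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to p$. ∎

The same proof works under weaker conditions on the parameters.

*Corollary 3.2* *In Theorem 3.1, conditions (C1), (C3) and (C4) may be replaced by the following: for all large $n$ we have $\beta_n>0$, $\alpha_n+\beta_n\le1$ and $0<\lambda_n<2/L$, and*

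$$\frac{\alpha_n}{\beta_n\lambda_n(2-\lambda_nL)}\to0.$$

*Proof.* Since $c_n\le1/L$, the hypothesis gives $\alpha_n/\beta_n\to0$, so $\rho_n\to1$. Hence (13) holds for large $n$, and this was the only use of the three conditions. ∎

In [5] the objective is introduced as a function on $C$, although (5) may leave $C$ when $\alpha_n+\beta_n>1$. This is why we took $f$ to be defined on $H$. The next statement covers the case of a smaller domain as well.

*Proposition 3.3* *Theorem 3.1 remains true if $f$ is defined, convex and $L$-smooth only on a convex set $D$ containing $C$ and the iterates. In particular, one may take $D=C$ when $u,x_1\in C$ and $\alpha_n+\beta_n\le1$ for all $n$.*

*Proof.* Only the proof of (11) used points that may lie outside $D$. We reprove (11) inside the triangle with vertices $p\in S$, $x\in D$ and $y\in C$.

For an integer $k\ge2$ put $v=(x-p)/k$, $w=(y-p)/k$, and

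$$z_j=p+jv,\qquad\Delta_j=f(z_j+w)-f(z_j)\qquad(0\le j\le k-1).$$

For $j\le k-2$, let $m=z_j+(v+w)/2$. By (7) at $m$, and then by convexity,

$$f(z_j+v)+f(z_j+w)\le2f(m)+\tfrac L4\|v-w\|^2\le f(z_j)+f(z_j+v+w)+\tfrac L4\|v-w\|^2.$$

This says that $\Delta_j-\Delta_{j+1}\le L\|x-y\|^2/(4k^2)$. Also $\Delta_0\ge0$, because $p+w\in C$. Summing over $j$ and using convexity once more, we obtain

$$\langle\nabla f(z_{k-1}+w),\,p-y\rangle\le-k\Delta_{k-1}\le\tfrac L4\|x-y\|^2.$$

As $k\to\infty$ we have $z_{k-1}+w\to x$, and (11) follows. ∎

## IV. APPLICATION

We recover the two applications considered in [5], the second in corrected form.

### I. MINIMUM-NORM SOLUTION

*Theorem 4.1* *Under the assumptions of Theorem 3.1, the sequence*

$$x_{n+1}=(1-\alpha_n-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_n\nabla f(x_n)\big)$$

*converges strongly to the solution of (3) of least norm.*

*Proof.* Take $u=0$ in Theorem 3.1. There is no need to assume $0\in C$. ∎

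### II. SPLIT FEASIBILITY PROBLEM

Let $B$ be a nonzero bounded linear operator from $H$ to a real Hilbert space $H_2$, and let $Q\subset H_2$ be nonempty, closed and convex. The problem is to find a point of

$$\Gamma=\{x\in C:Bx\in Q\}.$$

*Theorem 4.2* *Suppose $\Gamma\ne\emptyset$, and let the parameters be as in Theorem 3.1 with $L=\|B\|^2$. For any $u,x_1\in H$, the sequence*

$$x_{n+1}=(1-\beta_n)x_n+\beta_nP_C\big(x_n-\lambda_nB^*(I-P_Q)Bx_n\big)+\alpha_n(u-x_n)$$

*converges strongly to $P_\Gamma u$.*

*Proof.* The function $f(x)=\frac12\|(I-P_Q)Bx\|^2$ is convex, and its gradient $B^*(I-P_Q)B$ is $\|B\|^2$-Lipschitz (see [3]). Since $\Gamma\ne\emptyset$, the minimizers of $f$ on $C$ are exactly the points of $\Gamma$. Theorem 3.1 applies. ∎

The corresponding scheme in [5] adds a fixed term $\gamma x_n$, with $\gamma>0$, to the gradient. That term cannot be kept in general. For $H=H_2=C=\mathbb R$, $B=I$ and $Q=[1,2]$, Theorem 3.1 applied to $f+\frac\gamma2|\cdot|^2$ shows that the limit would be $1/(1+\gamma)\notin\Gamma$.
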